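\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{The Temperature Is the Sharp Error Threshold for the\\ Mirror Descent Flow in Randomized Optimal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong recently introduced a mirror descent flow for the entropy-regularized optimal switching of a nondegenerate diffusion in a bounded domain, proved convergence rates under exact policy evaluation, and asked how evaluation errors accumulate. We show that, for the flow started from the reference policy, the tolerable size of the error is exactly the temperature $\lambda_s$. Dong's rates survive all errors of size $\kappa\lambda_s$ with $\kappa<1$. For $\kappa>1$ they fail in every problem in which switching is useful, both at constant temperature and for $\lambda_s=(1+s)^{-1/2}$. If such a problem has two regimes with a common drift, the policy itself collapses: whenever $\lambda_s$ decreases to zero, an arbitrarily small constant error in the value of one regime makes the switching region fill the whole domain.

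For two regimes with a common drift and constant temperature $\lambda$, we also allow a bias $\delta$ together with Brownian noise of variance $\varepsilon^2$. The threshold becomes $\theta:=\delta+\varepsilon^2/2=\lambda$. Below it, the long-run average of the expected error is $O(\lambda\log\frac{2}{\lambda-\theta})$. If $\theta$ is small and exceeds $\lambda$ by a margin exponentially small in $1/\lambda$, then in a one-dimensional example the cost diverges as first the correlation length of the noise tends to zero and then the flow time tends to infinity. This happens even for unbiased noise.
\end{abstract}

\section{Introduction}
In an optimal switching problem, a controller moves a diffusion between finitely many regimes and pays a fixed cost for each move. Opening and closing a mine is a standard example \cite{BS}. The value function solves a system of variational inequalities \cite{TY}, which is expensive to solve in high dimension and unavailable when the coefficients are unknown. Reinforcement learning offers another route. Switching times are replaced by jump intensities, and an entropy penalty with temperature $\lambda$ is added. The intensities are then improved using an estimate of the value of the current policy, called the critic.

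Dong \cite{Dong} analyzed a method of this kind, a mirror descent flow for the logarithms of the intensities. With an exact critic, the error at flow time $s$ is $O(\log s/\sqrt s)$ for the schedule $\lambda_s=(1+s)^{-1/2}$, and it settles at $O(\lambda\log\frac1\lambda)$ for a constant temperature. Section 4 of \cite{Dong} ends by asking how errors in the critic accumulate, and how sampling noise interacts with the regularization and the switching structure. Here we determine how far those rates extend to an inexact critic.

\subsection{Literature Review}
Entropy-regularized control in continuous time was formulated by Wang, Zariphopoulou, and Zhou \cite{WZZ}. Randomization by intensities was used for optimal stopping in \cite{Dong24} and for general switching problems by Huang, Li, Yu, and Zhou \cite{HLYZ}. The flow of \cite{Dong} adapts those of Kerimkulov et al.\ \cite{KLSSZ} and of Sethi, \v Si\v ska, and Zhang \cite{SSZ}. Our upper bounds use the Lyapunov function of these three papers.

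When policies are probability distributions over actions, the known results on inexact evaluation are stability results. For discounted Markov decision processes, Cen et al.\ \cite{Cen} showed that regularized natural policy gradient converges to an error floor that is linear in the error of the critic. Theorem 2.10 of \cite{KLSSZ} gives stability of the Fisher--Rao flow in Polish spaces, and Zorba, \v Si\v ska, and Szpruch \cite{ZSS} treat a coupled actor-critic flow. For drift control at a fixed temperature, Jiao et al.\ \cite{Jiao} bound the propagation of errors in policy iteration. These results do not cover intensities, whose total mass is unbounded. We know of no earlier stability or instability theorem for the flow of \cite{Dong}.

Two further ideas are related to ours. Baird \cite{Baird} and Tallec, Blier, and Ollivier \cite{TBO} observed that differences between action values vanish with the time step, so that greedy policies become sensitive to errors. Our results say how much entropy is needed to counter this effect in switching problems. Second, exact mirror descent flows are known to follow the path of regularized optimizers; see Alvarez, Bolte, and Brahic \cite{ABB} and, for Markov decision processes, M\"uller and Cayci \cite{MC}. Identity \eqref{eq:balance} below is a perturbed differential form of that fact.

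\subsection{Our Contribution}
All results concern the flow started from unit intensities, under the standing assumptions of \cite{Dong}.

First, we find the threshold for deterministic errors, in any dimension and for any number of regimes. Errors bounded by $\kappa\lambda_s$ with $\kappa<1$ preserve the rates of \cite{Dong} (Theorem \ref{thm:stable}). For $\kappa>1$ and either of the two schedules above, these rates fail in every problem in which switching is useful (Theorem \ref{thm:fail}). It is enough that the critic overestimates the value of one suitable regime by $\kappa\lambda_s$. At constant temperature the lower bound also holds for policy iteration.

Second, for two regimes with a common drift, we identify the limit of the perturbed flow (Theorem \ref{thm:collapse}). If switching is useful and the temperature decreases to zero, any constant overestimate leads to the policy that leaves the overestimated regime at once, from every point, and never returns. The same happens at a small constant temperature once the overestimate exceeds $\lambda$ by an exponentially small margin. The worst-case loss in the original, unregularized cost is then at least one full switching cost.

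Third, for two regimes with a common drift and constant temperature, we show that noise of variance $\varepsilon^2$ counts as a bias of size $\varepsilon^2/2$. If the total bias is below $\lambda$, we bound the time-averaged expected error uniformly over the spatial covariance of the noise (Theorem \ref{thm:noise}). Slightly above a small $\lambda$, no finite bound of this kind exists (Theorem \ref{thm:chatter}). Subtracting a constant from the update restores stability.

Section 2 describes the model and the perturbed flow. Sections 3 and 4 state the results for deterministic and random errors. The proofs are in Section 5, and the appendix contains a comparison principle.

\medskip\noindent{\bf Notations.} We write $\|\cdot\|$ for the supremum norm over the state and all regime indices. Inequalities between value functions hold for every initial regime and state. The space $\cB$ consists of families $(\varphi^{ij})_{i\ne j}$ of bounded Borel functions on $\cO$, with norm $\|\cdot\|$. We fix $p>\max\{d,2\}$, and equations for $W^{2,p}$ functions hold almost everywhere. Constants $C$ may change from line to line. In the statements of results they depend only on the problem data, unless a subscript indicates otherwise.

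\section{Problem Setup}
\subsection{The Classical and Randomized Switching Problems}
Let $\cO\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. The regime $I_t$ takes values in $\{1,\dots,m\}$, where $m\ge2$. The state follows
\[
dX_t=b_{I_t}(X_t)\,dt+\sigma(X_t)\,dW_t
\]
until its exit time $\tau_\cO$ from $\cO$. The running cost in regime $i$ is $L_i$, a switch from $i$ to $j$ costs $G_{ij}$, and all costs are discounted at rate $r$. We assume throughout the hypotheses of \cite{Dong}.

\begin{assumption}
The functions $b_i,\sigma,L_i$ are $C^1$, bounded, and have bounded derivatives. Moreover $L_i\ge0$, the matrix $\sigma\sigma^T$ is uniformly positive definite, and $r>0$. The switching costs satisfy $G_{ii}=0$, $g:=\min_{i\ne j}G_{ij}>0$, and $G_{ij}+G_{jk}>G_{ik}$ for $j\ne i,k$.
\end{assumption}

Let $V_i^*(x)$ be the minimal expected cost from $(i,x)$. Put
\[
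\mathcal L_i=\tfrac12\operatorname{tr}(\sigma\sigma^TD^2)+b_i\cdot D,\qquad \cK_i=r-\mathcal L_i,
\]
and let $R_i$ be the inverse of $\cK_i$ with zero boundary data. It preserves positivity, and $R_i1\le1/r$. The cost of never leaving regime $i$ is $F_i=R_iL_i\in C^2(\bar\cO)$. Define
\[
\mu=\max_{i\ne j}\max_{\bar\cO}\,(F_i-F_j-G_{ij}).
\]
If $\mu\le0$, then $F$ solves the variational inequalities and it is optimal never to switch. We say that \emph{switching is useful} if $\mu>0$. In that case we label the regimes so that the maximum is attained at $(i,j)=(1,2)$ and a point $x_0\in\cO$. Since $V_1^*\le G_{12}+F_2$,
\begin{equation}\label{eq:gap}
F_1(x_0)-V_1^*(x_0)\ge\mu .
\end{equation}

A randomized policy is a nonnegative $\pi\in\cB$. Under it, $I$ jumps from $i$ to $j$ with intensity $\pi^{ij}(X_t)$. For $\varphi\in\cB$ set
\[
\langle\varphi\rangle^\pi_i(x)=\E^\pi_{i,x}\int_0^{\tau_\cO}e^{-rt}\sum_{j\ne I_t}\varphi^{I_tj}(X_t)\,dt .
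\]
Let $V^{\pi,0}$ be the expected running and switching cost of $\pi$. The regularized cost is
\[
V^{\pi,\lambda}=V^{\pi,0}+\lambda\langle D(\pi|1)\rangle^\pi,\qquad D(u|v)=u\log\frac uv+v-u\ge0 .
\]
It is the unique $W^{2,p}$ solution, vanishing on $\partial\cO$, of
\begin{equation}\label{eq:eval}
\cK_iV_i=L_i+\sum_{j\ne i}\big[\pi^{ij}(V_j+G_{ij}-V_i)+\lambda D(\pi^{ij}|1)\big].
\end{equation}
Because $\langle\pi\rangle^\pi$ is the expected discounted number of switches,
\begin{equation}\label{eq:count}
\langle\pi\rangle^\pi\le V^{\pi,\lambda}/g .
\end{equation}

We use the following from \cite[Theorems 2.1 and 3.3]{Dong}. For $0<\lambda\le1$, the infimum $V^\lambda=\inf_\pi V^{\pi,\lambda}$ is attained by a policy $\bar\pi^\lambda$, and\footnote{In \cite{Dong}, \eqref{eq:bias} is deduced from a bound on $\|DV^\lambda\|$ uniform in $\lambda$. That bound can also be obtained as follows. Evaluating the HJB system at a maximum point of $V_i^\lambda-V_j^\lambda-G_{ij}$, as in \cite[Lemma 3.2]{Dong}, gives $\lambda\|\bar\pi^\lambda\|\le C(1+\|DV^\lambda\|)$. Hence $\|V^\lambda\|_{W^{2,p}}\le C(1+\|DV^\lambda\|)$, and interpolation with $\|V^\lambda\|\le C$ absorbs the gradient.}
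\begin{equation}\label{eq:bias}
0\le V^\lambda-V^*\le C\lambda\log(2/\lambda).
\end{equation}
In particular $V^{\pi,\lambda}\ge V^{\pi,0}\ge V^*$ for every $\pi$.

\subsection{The Flow with an Inexact Critic}
A \emph{schedule} is a nonincreasing $C^1$ function $s\mapsto\lambda_s\in[0,1]$. Given a path $Z_s\in\cB$, write
\[
\pi_s=e^{Z_s},\qquad V_s=V^{\pi_s,\lambda_s},\qquad A_s^{ij}=V_{s,i}-V_{s,j}-G_{ij}-\lambda_sZ^{ij}_s .
\]
The flow of \cite{Dong} is $\partial_sZ=A$. For an error $\rho\in C([0,\infty);\cB)$, we study
\begin{equation}\label{eq:flow}
\partial_sZ_s^{ij}=A_s^{ij}+\rho_s^{ij},\qquad Z_0=0 .
\end{equation}
The simplest example is a critic that reports $V_{s,1}+\delta_s$ instead of $V_{s,1}$, where $\delta_s\ge0$ does not depend on $x$, and is otherwise exact. This gives
\begin{equation}\label{eq:offset}
\rho_s^{1j}=\delta_s,\quad \rho_s^{j1}=-\delta_s\quad(j\ne1),\qquad \rho^{ij}_s=0\quad(i,j\ne1).
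\end{equation}
We call \eqref{eq:offset} the \emph{offset} $\delta_s$.

\begin{lemma}\label{lem:flow}
Equation \eqref{eq:flow} has a unique global solution. For $u\le s$,
\begin{equation}\label{eq:slow}
V_s\le V_u\exp\Big(\frac1{4g}\int_u^s\|\rho_t\|^2dt\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:balance}
\cK_iV_{s,i}=L_i+(m-1)\lambda_s-\sum_{j\ne i}\big[\partial_s\pi_s^{ij}+(\lambda_s-\rho_s^{ij})\pi_s^{ij}\big].
\end{equation}
\end{lemma}

Identity \eqref{eq:balance} shows where the threshold comes from. The intensities are damped at rate $\lambda_s-\rho_s$, and this rate changes sign when the error exceeds the temperature. To integrate the identity, we use the notation
\[
\cM[\varphi]_s=\int_0^se^{-\int_u^s\lambda_tdt}\varphi_u\,du,\qquad \beta_s=\cM[1]_s .
\]
Thus $\cM$ inverts $\partial_s+\lambda_s$ with zero initial value. We have $\beta_s\le s$ and $\lambda_s\beta_s\le\cM[\lambda]_s\le1$. Since $\partial_s\beta=1-\lambda_s\beta_s$, the function $\beta$ increases to $\beta_\infty=1/\lim_s\lambda_s\in[1,\infty]$.

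\section{The Threshold for Deterministic Errors}
We first show that errors below the temperature change only the constants.

\begin{theorem}\label{thm:stable}
Let the schedule be positive, let $0\le\kappa<1$, and suppose that $\|\rho_s\|\le\kappa\lambda_s$ for all $s$. Then, for all $s>0$,
\[
0\le V^{\pi_s,0}-V^*\le V_s-V^*\le C_\kappa\Big(\lambda_{s/2}+\frac1s\Big)\log\frac2{\lambda_s}.
\]
\end{theorem}

This contains both rates of \cite{Dong}. The next theorem shows that the bound on $\kappa$ cannot be raised in any problem in which switching is useful.

\begin{theorem}\label{thm:fail}
Suppose that switching is useful. Consider the flow with offset $\delta_s$, and put $\cE=\limsup_{s\to\infty}\|V_s-V^*\|$.
\begin{enumerate}[(i)]
\item Let $\lambda_s\equiv\lambda>0$ and $\delta_s\equiv\delta$. If $\delta\ge\lambda$, then $\cE\ge\mu$. If $\delta<\lambda$, then
\[
\cE\ge\min\Big\{\frac\mu2,\ \lambda\log\frac{r\mu}{6(m-1)(\lambda-\delta)}\Big\}.
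\]
\item If $\lambda_s=(1+s)^{-1/2}$ and $\delta_s=\kappa\lambda_s$ with $\kappa>1$, then $\cE\ge\min\{\mu,2(\kappa-1)\}$.
\item Part (i) also holds for the iteration $Z_{n+1}=Z_n+\eta(A_n+\rho)$, $Z_0=0$, with any step $0<\eta\le1/\lambda$. The case $\eta=1/\lambda$ is policy iteration.
\end{enumerate}
\end{theorem}

In (ii) the error of the critic tends to zero uniformly, and yet the flow does not converge to $V^*$.

Theorem \ref{thm:fail} concerns the regularized value, which is the quantity estimated in \cite{Dong}. It leaves open the possibility that only the entropy penalty is large while the policy remains good. We exclude this for two regimes with a common drift. The main step is the following result on a scalar inequality with memory.

\begin{proposition}\label{prop:invasion}
Let $\cK$ be one of the operators $\cK_i$. Let $f\in C^2(\bar\cO)$ satisfy $f\le0$ on $\partial\cO$ and $\max f>0$. There is a constant $C_*\ge1$, depending only on $\cO,\cK,f$, with the following property.

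Let $\lambda_s$ be a schedule, let $\theta_s\ge0$ be continuous, and put $\Gamma_s=\int_0^s(\theta_u-\lambda_u)\,du$. Suppose that, for some $k\in(0,1]$,
\begin{equation}\label{eq:hyp}
\theta_s\ge(1+k)\lambda_s\ \text{ for large }s,\qquad \Gamma_s\to\infty,\qquad \beta_s=O(\Gamma_s),\qquad \beta_\infty>C_*\log\frac2k .
\end{equation}
If $Z\in C([0,\infty);W^{2,p}(\cO))$ satisfies, for all $s$,
\begin{equation}\label{eq:scalar}
\cK Z_s+e^{Z_s}\ge\beta_s\cK f+\cM[\theta e^Z]_s\ \text{ in }\cO,\qquad Z_s\ge\beta_sf\ \text{ on }\partial\cO,
\end{equation}
then $Z_s\to+\infty$ locally uniformly in $\cO$.
\end{proposition}

For constant $\lambda>0$ and $\theta$, put $c_*=1/(2C_*)$. Then \eqref{eq:hyp} holds with $k=e^{-c_*/\lambda}$ whenever
\begin{equation}\label{eq:margin}
\lambda\le c_*\qquad\text{and}\qquad\theta\ge\lambda\,(1+e^{-c_*/\lambda}).
\end{equation}
The stationary form of \eqref{eq:scalar} has the nonlinear term $(\theta/\lambda-1)e^Z$. It is an absorption for $\theta<\lambda$ and a source for $\theta>\lambda$, as in Gelfand's ignition problem \cite{Gelfand}. Accordingly, the proof first shows that $Z$ grows on a small ball, and then that the growth spreads.

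\begin{theorem}\label{thm:collapse}
Let $m=2$ and $b_1=b_2$, and suppose that switching is useful. There is $c_*>0$, depending only on the problem data, such that the following holds. Consider the flow with offset $\delta_s$ in any one of these cases:
\begin{enumerate}[(a)]
\item $\lambda_s\equiv\lambda\in(0,c_*]$ and $\delta_s\equiv\delta\ge\lambda(1+e^{-c_*/\lambda})$;
\item $\lambda_s$ is any schedule tending to zero, and $\delta_s\equiv\delta>0$;
\item $\lambda_s=(1+s)^{-1/2}$ and $\delta_s=\kappa\lambda_s$ with $\kappa>1$.
\end{enumerate}
Then $\pi_s^{12}\to\infty$ and $\pi_s^{21}\to0$ locally uniformly in $\cO$, and for every $x\in\cO$,
\[
V_1^{\pi_s,0}(x)\to G_{12}+F_2(x),\qquad V_2^{\pi_s,0}(x)\to F_2(x).
\]
In particular, $\liminf_{s\to\infty}\|V^{\pi_s,0}-V^*\|\ge G_{12}$.
\end{theorem}

The limit does not depend on the size of the offset. This is a property of the algorithm, since the control problem itself is stable. Indeed, the offset amounts to using the costs $G_{12}-\delta$ and $G_{21}+\delta$ in the update. If they were also used in the evaluation, the cost of each policy would change only by a factor between $1-\delta/g$ and $1+\delta/g$, by \eqref{eq:count}.

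\section{The Threshold for Random Errors}
In this section $m=2$, $b_1=b_2$, and the temperature $\lambda\in(0,1]$ is constant. Let $B^1,B^2,\dots$ be independent Brownian motions in the flow time. For $\varsigma_1,\dots,\varsigma_n\in\cB$ and a deterministic $\rho$ as before, consider
\begin{equation}\label{eq:sflow}
dZ_s^{ij}=(A_s^{ij}+\rho_s^{ij})\,ds+\sum_{l=1}^n\varsigma_l^{ij}\,dB_s^l,\qquad Z_0=0 .
\end{equation}
The pointwise variance of the noise is $|\varsigma|^2=\sum_l\varsigma_l^2\in\cB$. In the statements below, $\E$ is the expectation over this noise.

\begin{theorem}\label{thm:noise}
Equation \eqref{eq:sflow} has a unique global solution. Suppose that $\rho_s\ge-\delta$ and $\rho_s+\frac12|\varsigma|^2\le\theta$ for all $s$, where $\delta\ge0$ and $0\le\theta<\lambda$. Then, for all $S>0$,
\begin{equation}\label{eq:noisebound}
\frac1S\,\E\int_0^S(V_s-V^*)\,ds\le C\Big(\frac1S\log\frac2\lambda+\delta+\lambda\log\frac2{\lambda-\theta}\Big).
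\end{equation}
\end{theorem}

Suppose that $\|\rho_s\|\le\delta$ and $|\varsigma|\le\varepsilon$. The theorem applies with $\theta=\delta+\varepsilon^2/2$ if this number is less than $\lambda$. Otherwise one can subtract $\delta+\varepsilon^2/2$ from the drift in \eqref{eq:sflow}, that is, raise the switching costs in the update only. The theorem then applies with $\theta=0$, and bounds the average error at every temperature by
\[
C\big(\delta+\varepsilon^2+(\lambda+S^{-1})\log(2/\lambda)\big).
\]

Without this correction, the condition $\delta+\varepsilon^2/2<\lambda$ is sharp, including the factor $1/2$. Consider the problem
\begin{equation}\label{eq:example}
\begin{gathered}
\cO=(-1,1),\qquad b_1=b_2=0,\qquad \sigma=\sqrt2,\qquad r=1,\\
L_1=2+x,\quad L_2=2-x\quad\text{on }\bar\cO,\qquad G_{12}=G_{21}=G:=\tfrac1{20}.
\end{gathered}
\end{equation}
Divide $\cO$ into $n$ equal cells, and for $x$ in the $l$-th cell let
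\begin{equation}\label{eq:cells}
dZ_s^{12}=(A_s^{12}+\delta)\,ds+\varepsilon\,dB_s^l,\qquad dZ_s^{21}=(A_s^{21}+\delta)\,ds-\varepsilon\,dB_s^l,\qquad Z_0=0 .
\end{equation}
For $\delta=0$ this describes an unbiased estimate of $V_1-V_2$ whose errors are independent from cell to cell. Let $\pi_s^n$ be the resulting policy.

\begin{theorem}\label{thm:chatter}
There is an absolute constant $c_*>0$ with the following property. In \eqref{eq:example}--\eqref{eq:cells}, let $\delta,\varepsilon\ge0$, $0<\lambda\le c_*$, and
\[
\lambda\,(1+e^{-c_*/\lambda})\le\delta+\frac{\varepsilon^2}2\le\frac1{20}.
\]
Then, for every regime $i$ and every $x\in\cO$,
\[
\lim_{s\to\infty}\liminf_{n\to\infty}V_i^{\pi_s^n,0}(x)=\infty\quad\text{a.s.},\qquad
\lim_{S\to\infty}\liminf_{n\to\infty}\frac1S\,\E\int_0^SV_i^{\pi_s^n,0}(x)\,ds=\infty .
\]
\end{theorem}

In this limit the two switching regions grow until they meet at the origin, and the policy switches at more and more of the crossings of the origin by $X$. The noise that causes this is moderate. At $\varepsilon^2=2\lambda$, the Ornstein--Uhlenbeck process that it adds to $Z$ has stationary variance one. In the usual diffusion approximation, a stochastic iteration with step $\eta$ and estimator variance $\Sigma^2$ has $\varepsilon^2=\eta\Sigma^2$. This suggests the rule $\eta\Sigma^2<2\lambda$, although we prove nothing about the discrete stochastic iteration.

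The order of limits in Theorem \ref{thm:chatter} is part of the statement, and we do not claim divergence for fixed $n$. In Theorem \ref{thm:noise}, the restriction to two regimes with a common drift is used only to exclude explosion, so \eqref{eq:noisebound} holds in general whenever the solution is global. We leave open a last-iterate version of \eqref{eq:noisebound}, the case $\kappa=1$ for the annealed schedule, and the extension of Theorem \ref{thm:collapse} to general switching systems.

\section{Proofs of the Main Results}
We often use the following form of the maximum principle, a consequence of \cite[Theorem 9.1]{GT}.
\begin{quote}
(MP) Let $\Omega\subset\cO$ be open, $w\in W^{2,p}(\cO)$, and $c\ge0$. If $w\le0$ on $\partial\Omega$ and $\cK_iw\le c$ on $\Omega\cap\{w>0\}$, then $w\le c/r$ in $\Omega$.
\end{quote}
When $m=2$ and $b_1=b_2$, we write $\cK$ and $R$ for the common operators, and $\ell=L_1-L_2$.

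\subsection{Proof of Lemma \ref{lem:flow}}
The linear operator in \eqref{eq:eval} is an isomorphism from $(W^{2,p}\cap W_0^{1,p})^m$ onto $(L^p)^m$, and it depends smoothly on $Z\in\cB$. Hence $(Z,\lambda)\mapsto V^{e^Z,\lambda}$ is smooth with values in $W^{2,p}$. Differentiating \eqref{eq:eval} shows that its derivative in the direction $(Z',\lambda')$ is
\[
\big\langle-\pi AZ'+\lambda'D(\pi|1)\big\rangle^\pi .
\]
Thus $Z\mapsto A$ is Lipschitz on bounded subsets of $\cB$, and \eqref{eq:flow} has a unique solution for as long as $Z$ stays bounded.

Along this solution $Z'=A+\rho$ and $\lambda'\le0$. Since $-A(A+\rho)\le\rho^2/4$, \eqref{eq:count} gives
\[
\partial_sV_s\le\tfrac14\|\rho_s\|^2\langle\pi_s\rangle^{\pi_s}\le\frac{\|\rho_s\|^2}{4g}V_s ,
\]
which proves \eqref{eq:slow}. So $V_s\ge0$ is bounded on bounded time intervals. The same is then true of
\begin{equation}\label{eq:Z}
Z^{ij}=\cM[V_i-V_j-G_{ij}+\rho^{ij}],
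\end{equation}
and the solution is global.

Finally, $D(\pi|1)=\pi Z-\pi+1$, so \eqref{eq:eval} can be written as
\begin{equation}\label{eq:evalA}
\cK_iV_i=L_i+(m-1)\lambda-\sum_{j\ne i}\pi^{ij}(A^{ij}+\lambda).
\end{equation}
Substituting $\pi A=\partial_s\pi-\rho\pi$ gives \eqref{eq:balance}. \qed

\subsection{Proof of Theorem \ref{thm:stable}}
Fix $S>0$, and put $\bar\pi=\bar\pi^{\lambda_S}$, $\Lambda=\log(2/\lambda_S)$ and $\cD_s=\langle D(\bar\pi|\pi_s)\rangle^{\bar\pi}\ge0$. As $\pi_0=1$, \eqref{eq:bias} says that
\[
(V^{\bar\pi,0}-V^*)+\lambda_S\cD_0\le C\lambda_S\Lambda ,
\]
and both terms on the left are nonnegative. Together with \eqref{eq:count}, this gives, for $s\le S$,
\begin{equation}\label{eq:comparator}
\cD_0\le C\Lambda,\qquad V^{\bar\pi,\lambda_s}-V^*\le C\lambda_s\Lambda,\qquad\langle\bar\pi\rangle^{\bar\pi}\le C .
\end{equation}
Subtract the equations \eqref{eq:eval} for $\bar\pi$ and $\pi_s$, and use $D(u|1)-D(v|1)=(u-v)\log v+D(u|v)$. The result is the performance difference identity of \cite[Lemma 4.1]{Dong},
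\begin{equation}\label{eq:pd}
V^{\bar\pi,\lambda_s}-V_s=\lambda_s\cD_s+\langle(\pi_s-\bar\pi)A_s\rangle^{\bar\pi}.
\end{equation}
Since $\partial_zD(u|e^z)=e^z-u$, it follows that
\[
\partial_s\cD_s=V^{\bar\pi,\lambda_s}-V_s-\lambda_s\cD_s+\langle(\pi_s-\bar\pi)\rho_s\rangle^{\bar\pi}.
\]
The last term involves $\pi_s$, for which we have no useful upper bound. We absorb it into the divergence. For $0\le\theta<\nu$ and $u,v>0$,
\begin{equation}\label{eq:young}
\theta v\le\nu D(u|v)+\nu u\log\frac\nu{\nu-\theta},
\end{equation}
because the right side minus the left side equals $\nu D(u\,|\,(1-\theta/\nu)v)$. Take $\theta=\kappa\lambda_s$ and $\nu=(1-c)\lambda_s$, where $c=(1-\kappa)/2$. Then
\[
(\pi_s-\bar\pi)\rho_s\le\kappa\lambda_s(\pi_s+\bar\pi)\le(1-c)\lambda_sD(\bar\pi|\pi_s)+C_\kappa\lambda_s\bar\pi .
\]
By \eqref{eq:comparator}, for $s\le S$,
\[
\partial_s\cD_s+c\lambda_s\cD_s+(V_s-V^*)\le C_\kappa\lambda_s\Lambda .
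\]
Multiplying by $w_s=\exp(c\int_0^s\lambda_u\,du)$ and integrating, we obtain
\[
\int_0^Sw_s(V_s-V^*)\,ds\le C_\kappa\Lambda w_S .
\]

Let $T=\min\{S/2,1/\lambda_{S/2}\}$. Then $\int_{S-T}^S\lambda_s\,ds\le1$, so $w_s\ge w_S/e$ on $[S-T,S]$. The integrand above is nonnegative. Hence for each $(i,x)$ there is $u\in[S-T,S]$ with $V_{u,i}(x)-V_i^*(x)\le C_\kappa\Lambda/T$. Also $\int_u^S\|\rho_s\|^2ds\le\lambda_{S/2}$, so \eqref{eq:slow} gives $V_S\le(1+C\lambda_{S/2})V_u$. Therefore
\[
V_S-V^*\le C_\kappa\Lambda/T+C\lambda_{S/2}\le C_\kappa(\lambda_{S/2}+1/S)\Lambda . \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{thm:fail}}
We may assume $\cE<\mu$. Put $\cE_s=\|V_s-V^*\|$ and
\[
M_s=R_1\Big[\sum_{j\ne1}\pi_s^{1j}\Big](x_0)>0 .
\]
Apply $R_1$ to \eqref{eq:balance} with $i=1$, and use \eqref{eq:gap}. This gives
\begin{equation}\label{eq:Mlow}
\partial_sM_s+(\lambda_s-\delta_s)M_s\ge F_1(x_0)-V_{s,1}(x_0)\ge\mu-\cE_s .
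\end{equation}
On the other hand, $V_{s,j}+G_{1j}\ge V_j^*+G_{1j}\ge V_1^*$, so $V_{s,1}-V_{s,j}-G_{1j}\le\cE_s$. By \eqref{eq:Z},
\begin{equation}\label{eq:Mup}
M_s\le\frac{m-1}r\exp\big(\cM[\cE_\cdot+\delta_\cdot]_s\big).
\end{equation}

(i) By \eqref{eq:Mup}, $\limsup M_s\le\frac{m-1}re^{(\cE+\delta)/\lambda}$. If $\delta\ge\lambda$, then \eqref{eq:Mlow} forces $M_s\to\infty$, so $\cE<\mu$ is impossible. If $\delta<\lambda$, then \eqref{eq:Mlow} gives $\liminf M_s\ge(\mu-\cE)/(\lambda-\delta)$. For $\cE\le\mu/2$, the two bounds imply
\[
e^{\cE/\lambda}\ge\frac{r\mu}{2e(m-1)(\lambda-\delta)},
\]
and the claim follows from $2e<6$.

(ii) For large $s$, \eqref{eq:Mlow} gives $\partial_s\log M_s\ge(\kappa-1)\lambda_s$. Hence $\log M_s\ge2(\kappa-1)\sqrt s-O(1)$. Since $\beta_s\le\sqrt{1+s}$ and $\cM[\delta]\le\kappa$, \eqref{eq:Mup} gives $\log M_s\le(\cE+o(1))\sqrt s$. Thus $\cE\ge2(\kappa-1)$.

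(iii) By convexity, $\eta\pi_n(A_n+\rho)=\pi_n(Z_{n+1}-Z_n)\le\pi_{n+1}-\pi_n$. So \eqref{eq:evalA} and the update rule give
\begin{align*}
M_{n+1}&\ge\big(1-\eta(\lambda-\delta)\big)M_n+\eta(\mu-\cE_n),\\
Z^{1j}_{n+1}&\le(1-\eta\lambda)Z_n^{1j}+\eta(\cE_n+\delta).
\end{align*}
The coefficients of $M_n$ and $Z_n^{1j}$ are nonnegative. These recursions therefore give the same bounds on $\liminf M_n$ and $\limsup M_n$ as in (i). \qed

\subsection{Proof of Proposition \ref{prop:invasion}}
Write $\gamma_s=\theta_s-\lambda_s$ and $\mu_f=\max f$.

\medskip\noindent{\it Step 1: a criterion for barriers.} Let $s_0$ be such that $\gamma_s\ge k\lambda_s$ for $s\ge s_0$, and let $\Omega\subset\cO$ be open. Suppose that $\underline Z\in C^1([s_0,\infty);C^2(\bar\cO))$ satisfies, for $s\ge s_0$,
\begin{gather}
\underline Z_{s_0}\le0,\qquad\partial_s\underline Z_s\le\gamma_s/3,\qquad\underline Z_s\le Z_s\ \text{ on }\partial\Omega,\label{eq:bar1}\\
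\cK\underline Z_s\le\beta_s\cK f-2+\tfrac k2e^{\underline Z_s}\quad\text{in }\Omega.\label{eq:bar2}
\end{gather}
We claim that $\underline Z_s\le Z_s$ in $\Omega$ for all $s\ge s_0$.

Let $\cM_{s_0}$ be defined as $\cM$, with the integral starting at $s_0$. Put $P=\cM_{s_0}[\theta e^{\underline Z}]-(1+\frac k2)e^{\underline Z}$. Then
\[
(\partial_s+\lambda_s)P=e^{\underline Z}\Big[\gamma_s-\frac k2\lambda_s-\Big(1+\frac k2\Big)\partial_s\underline Z\Big]\ge e^{\underline Z}\Big[\gamma_s-\frac{\gamma_s}2-\frac32\cdot\frac{\gamma_s}3\Big]=0 .
\]
As $P_{s_0}\ge-2$, we get $P_s\ge-2$ for all $s\ge s_0$. Hence, by \eqref{eq:bar2} and \eqref{eq:scalar},
\[
\cK\underline Z+e^{\underline Z}-\cM_{s_0}[\theta e^{\underline Z}]\le\beta\cK f\le\cK Z+e^Z-\cM_{s_0}[\theta e^Z]\quad\text{in }\Omega .
\]
The claim follows from Lemma \ref{lem:comparison}.

\medskip\noindent{\it Step 2: a subsolution with a flat top.} We construct $z\in C^2(\bar\cO)$ and a ball $U\Subset\cO$ such that
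\begin{equation}\label{eq:flat}
z\le0,\qquad z=0\ \text{ on }U,\qquad z\le f\ \text{ on }\partial\cO,\qquad\cK z\le\cK f-r\mu_f/2 .
\end{equation}
Let $u=f-\mu_f\le0$, and let $x_*\in\cO$ be a zero of $u$. Then $\cK u=\cK f-r\mu_f$, and $\cK u(x_*)\ge0$ because $x_*$ is a maximum point. Choose a ball $B(x_*,r_0)\Subset\cO$ on which $\cK u\ge-r\mu_f/4$. On this ball, $|u|\le C|x-x_*|^2$ and $|Du|\le C|x-x_*|$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\epsilon\le1$, set
\[
\chi(x)=\chi_0\Big(\epsilon\log\frac{r_0}{|x-x_*|}\Big),\qquad z=\chi u .
\]
The function $\chi$ equals $1$ outside $B(x_*,r_0)$ and vanishes on $U=B(x_*,r_0e^{-1/\epsilon})$. It satisfies $|D\chi|\le C\epsilon|x-x_*|^{-1}$ and $|D^2\chi|\le C\epsilon|x-x_*|^{-2}$. Consequently,
\[
\cK z=\chi\cK u-u\mathcal L\chi-D\chi\cdot\sigma\sigma^TDu\le\cK u+r\mu_f/4+C\epsilon .
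\]
For small $\epsilon$, \eqref{eq:flat} follows.

\medskip\noindent{\it Step 3: growth on $U$.} Choose a nonzero $\psi\in C_c^\infty(U)$ with $0\le\psi\le r$. Let $h\in C^2(\bar\cO)$ solve $\cK h=\psi$ with $h=0$ on $\partial\cO$. By the strong maximum principle, $0<h\le1$ in $\cO$. Put $h_0=\min_{\bar U}h$. Maximizing in $t$ shows that
\[
rt-\tfrac k2e^{h_0t}\le C_1\log(2/k)\qquad(t\ge0,\ 0<k\le1),
\]
where $C_1>0$ depends only on $r$ and $h_0$. Fix $C_*\ge1$ with $C_*r\mu_f/2\ge C_1+2/\log2$. By \eqref{eq:hyp}, we can choose $s_0$ as in Step 1 with $\beta_{s_0}\ge C_*\log(2/k)$.

Consider
\[
\underline Z_s=\beta_sz+t_sh,\qquad t_s=\tfrac13(\Gamma_s-\Gamma_{s_0})\ge0 .
\]
Since $\beta$ increases, $z\le0$ and $h\le1$, condition \eqref{eq:bar1} holds with $\Omega=\cO$. On $U$ we have $\underline Z_s\ge h_0t_s$, and outside $U$ we have $\psi=0$. Hence, throughout $\cO$,
\[
\cK\underline Z_s-\tfrac k2e^{\underline Z_s}\le\beta_s\cK f-\beta_sr\mu_f/2+C_1\log(2/k)\le\beta_s\cK f-2 .
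\]
Step 1 now gives $Z_s\ge h_0t_s$ on $\bar U$. With $c_0=h_0/12\le1/12$, we conclude that
\begin{equation}\label{eq:ignite}
Z_s\ge2c_0\Gamma_s\quad\text{on }\bar U\text{ for all large }s .
\end{equation}

\medskip\noindent{\it Step 4: the growth spreads.} Because $\beta_s=O(\Gamma_s)$ and $\Gamma_s\to\infty$, there is $K>0$ such that, for all large $s$,
\begin{equation}\label{eq:K}
\beta_sf\ge-K\Gamma_s,\qquad\beta_s\cK f-2\ge-rK\Gamma_s\qquad\text{on }\bar\cO .
\end{equation}
Let $\Phi:\mathbb R\to\mathbb R$ be smooth and constant near $+\infty$, with $\Phi(v)=v$ for $v\le c_0$, $0\le\Phi'\le1$, and $\Phi\le2c_0$. Take $s_1\ge s_0$ so large that $\Gamma_{s_1}\ge1$ and that \eqref{eq:ignite} and \eqref{eq:K} hold for $s\ge s_1$. Define
\[
\underline Z_s=\Gamma_s\,\Phi(q_sh-K),\qquad q_s=\tfrac16\log(\Gamma_s/\Gamma_{s_1}),\qquad s\ge s_1 .
\]
We apply Step 1 from time $s_1$, with $\Omega=\cO\setminus\bar U$.

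We have $\underline Z_{s_1}=-K\Gamma_{s_1}\le0$ and
\[
\partial_s\underline Z_s=\gamma_s\big(\Phi+\tfrac16h\Phi'\big)\le\gamma_s\big(2c_0+\tfrac16\big)\le\gamma_s/3 .
\]
On $\partial\cO$, $\underline Z_s=-K\Gamma_s\le Z_s$. On $\partial U$, $\underline Z_s\le2c_0\Gamma_s\le Z_s$. This proves \eqref{eq:bar1}.

By \eqref{eq:K}, condition \eqref{eq:bar2} will follow from
\begin{equation}\label{eq:front}
\cK\underline Z_s+rK\Gamma_s\le\tfrac k2e^{\underline Z_s}\quad\text{in }\Omega .
\end{equation}
Where $q_sh-K<c_0$, the left side is zero, since $\cK h=0$ in $\Omega$. Elsewhere the right side is at least $\frac k2e^{c_0\Gamma_s}$, while the left side equals
\[
\Gamma_s\big(rK+r\Phi-q_s\Phi'\mathcal Lh-\tfrac12q_s^2\Phi''|\sigma^TDh|^2\big)\le C\Gamma_s(1+\log^2\Gamma_s).
\]
Here $C$ does not depend on $s_1$, so \eqref{eq:front} holds if $s_1$ is large enough.

Step 1 and \eqref{eq:ignite} give $Z_s\ge c_0\Gamma_s$ on the set $\{q_sh\ge K+c_0\}$. Since $q_s\to\infty$ and $h>0$, this set eventually contains any compact subset of $\cO$. \qed

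\subsection{Proof of Theorem \ref{thm:collapse}}
Let $y_s=V_{s,1}-V_{s,2}$ and $Y=\cM[y]$. By \eqref{eq:Z},
\begin{equation}\label{eq:Zpair}
Z^{12}=Y-\beta G_{12}+\cM[\delta],\qquad Z^{12}+Z^{21}=-\beta(G_{12}+G_{21}).
\end{equation}
Subtract the two identities \eqref{eq:balance} and apply $\cM$. Since $\pi_0^{12}=\pi_0^{21}$, we get
\[
\cK Y+\pi^{12}-\pi^{21}=\beta\ell+\cM[\delta(\pi^{12}+\pi^{21})].
\]
Let $f=F_1-F_2-G_{12}$, so that $\cK f=\ell-rG_{12}$ and $\max f=\mu>0$. Dropping the nonnegative terms $\pi^{21}$, $\cM[\delta\pi^{21}]$ and $r\cM[\delta]$, we see that $Z^{12}$ satisfies \eqref{eq:scalar} with $\theta_s=\delta_s$.

We check \eqref{eq:hyp}. Case (a) is \eqref{eq:margin}. In cases (b) and (c), $\beta_\infty=\infty$. In case (b) take $k=1$, and note that $\Gamma_s\sim\delta s$ and $\beta_s\le s$. In case (c) take $k=\min\{1,\kappa-1\}$, and note that $\Gamma_s\sim2(\kappa-1)\sqrt s$ and $\beta_s\le\sqrt{1+s}$. Proposition \ref{prop:invasion} and \eqref{eq:Zpair} now give the limits of $\pi_s^{12}$ and $\pi_s^{21}$.

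To pass to the costs, we bound $\pi^{21}$ near the boundary. Let $w=-\beta G_{12}-(\beta\|\ell\|+1)R1-Z^{12}$. On $\{w>0\}$ we have $Z^{12}<0$, and so \eqref{eq:scalar} gives $\cK w\le0$ there. By (MP), $w\le0$. Hence
\[
Z^{21}\le-\beta G_{21}+(\beta\|\ell\|+1)R1 .
\]
The right side is at most $1/r$ in a fixed neighborhood of $\partial\cO$, because $R1$ vanishes on $\partial\cO$. Thus $\pi_s^{21}$ is uniformly bounded for large $s$. It tends to zero in $L^p$, and therefore $\|R\pi_s^{21}\|\to0$.

The law of $X$ does not depend on the policy. So the expected discounted number of switches from $2$ to $1$ is at most $R\pi_s^{21}$, and that of switches from $1$ to $2$ exceeds it by at most one. In particular $V^{\pi_s,0}$ stays bounded. By \eqref{eq:eval},
\[
V_2^{\pi_s,0}=F_2+R\big[\pi_s^{21}(V_1^{\pi_s,0}+G_{21}-V_2^{\pi_s,0})\big]\to F_2\quad\text{uniformly}.
\]
Starting from $(1,x)$ with $x\in\cO$, the first switching time tends to zero in probability. The Markov property at that time gives $V_1^{\pi_s,0}(x)\to G_{12}+F_2(x)$. Finally, $V_1^*\le F_1$, and $F_1,F_2$ vanish on $\partial\cO$. Taking $x$ near $\partial\cO$ proves the last assertion. \qed

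\subsection{Proof of Theorem \ref{thm:noise}}
By \eqref{eq:evalA}, the difference $y=V_1-V_2$ satisfies
\begin{equation}\label{eq:y}
\cK y=\ell-\pi^{12}(y-G_{12}-\lambda Z^{12}+\lambda)+\pi^{21}(-y-G_{21}-\lambda Z^{21}+\lambda).
\end{equation}
Let $c=\max\{G_{12},G_{21}\}+\lambda+\lambda\|Z\|$. Applying (MP) to $\pm y-c$ gives $\|y\|\le c+\|\ell\|/r$. So the map $Z\mapsto A$, which is Lipschitz on bounded sets, has linear growth. The noise is additive. Subtracting it turns \eqref{eq:sflow} into an ordinary differential equation in $\cB$, which has a unique global solution for each Brownian path.

Let $\bar\pi=\bar\pi^\lambda$ and $\cD_s=\langle D(\bar\pi|\pi_s)\rangle^{\bar\pi}$, evaluated at a fixed $(i,x)$. It\^o's formula and \eqref{eq:pd} give
\[
d\cD_s=\Big[V^\lambda-V_s-\lambda\cD_s+\big\langle(\pi_s-\bar\pi)\rho_s+\tfrac12|\varsigma|^2\pi_s\big\rangle^{\bar\pi}\Big]ds+\sum_l\big\langle(\pi_s-\bar\pi)\varsigma_l\big\rangle^{\bar\pi}dB_s^l .
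\]
By the hypotheses and \eqref{eq:young} with $\nu=\lambda$,
\[
(\pi_s-\bar\pi)\rho_s+\tfrac12|\varsigma|^2\pi_s\le\theta\pi_s+\delta\bar\pi\le\lambda D(\bar\pi|\pi_s)+\Big(\delta+\lambda\log\frac\lambda{\lambda-\theta}\Big)\bar\pi .
\]
Let $\zeta_N=\inf\{s:\|Z_s\|\ge N\}$. The stochastic integral stopped at $\zeta_N$ is a martingale. Using $\cD\ge0$ and \eqref{eq:comparator}, we get
\[
\E\int_0^{S\wedge\zeta_N}(V_s-V^*)\,ds\le C\log\frac2\lambda+CS\Big(\lambda\log\frac2\lambda+\delta+\lambda\log\frac\lambda{\lambda-\theta}\Big).
\]
Monotone convergence as $N\to\infty$ proves \eqref{eq:noisebound}. \qed

\subsection{Proof of Theorem \ref{thm:chatter}}
Here $\cK=1-d^2/dx^2$ and $\ell=2x$. Put $\theta=\delta+\varepsilon^2/2\le G$. We write $+$ for the index $12$ and $-$ for $21$.

\medskip\noindent{\it Step 1: the averaged flow.} Let $\xi_s^l=\varepsilon\int_0^se^{-\lambda(s-u)}dB_u^l$, and let $\xi_s(x)=\xi_s^l$ on the $l$-th cell. The variance $v_s$ of $\xi_s^l$ satisfies $\partial_sv=\varepsilon^2-2\lambda v$, so $0\le v_s\le\varepsilon^2\beta_s$. With $y=V_1-V_2$, $Y=\cM[y]$ and $c_s=(G-\delta)\beta_s$, equation \eqref{eq:cells} gives
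\[
Z^\pm=\pm Y-c\pm\xi .
\]
Put $a^\pm=e^{\pm\xi}$, $\tilde a^\pm=\pm\xi e^{\pm\xi}$ and $\mathbf a=(a^+,a^-,\tilde a^+,\tilde a^-)$. Then \eqref{eq:y} becomes
\begin{equation}\label{eq:micro}
\cK y+\cN_s(y,Y,\mathbf a)=\ell,\qquad y(\pm1)=0,\qquad Y=\cM[y],
\end{equation}
where
\[
\cN_s(y,Y,\mathbf a)=\sum_\pm\pm e^{\pm Y-c_s}\Big[a^\pm\big(\pm y-G-\lambda(\pm Y-c_s)+\lambda\big)-\lambda\tilde a^\pm\Big].
\]
This expression is linear in $\mathbf a$, and it is nondecreasing in $y$ when $a^\pm\ge0$.

Let $\bar{\mathbf a}=\E\mathbf a$. Its components are $\E a^\pm=e^{v/2}$ and $\E\tilde a^\pm=ve^{v/2}$. Let $(\hat y,\hat Y)$ solve \eqref{eq:micro} with $\bar{\mathbf a}$ in place of $\mathbf a$. For given $\hat Y$ the equation for $\hat y$ is linear, and (MP) gives $\|\hat y\|\le C+\lambda\|\hat Y\|$, as for \eqref{eq:y}. So there is a unique global solution, continuous in $s$ with values in $C^2[-1,1]$. The system is invariant under $(\hat y,\hat Y)(x)\mapsto-(\hat y,\hat Y)(-x)$. Hence $\hat Y_s$ is odd.

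Define $\hat\pi^\pm=\exp(\pm\hat Y-c+v/2)$. From $\partial_sc=G-\delta-\lambda c$ and the equation for $v$,
\[
\partial_s\log\hat\pi^\pm=\pm\hat y-G-\lambda(\pm\hat Y-c)-\lambda v+\theta .
\]
Therefore $\cN_s(\hat y,\hat Y,\bar{\mathbf a})=(\partial_s+\lambda-\theta)(\hat\pi^+-\hat\pi^-)$. Applying $\cM$ to the equation for $\hat y$ gives
\begin{equation}\label{eq:macro}
\cK\hat Y+\hat\pi^+-\hat\pi^-=\beta\ell+\theta\,\cM[\hat\pi^+-\hat\pi^-].
\end{equation}
In this equation the noise appears as a bias $\varepsilon^2/2$ in favor of both switches.

\medskip\noindent{\it Step 2: the averaged intensities diverge.} We have
\begin{equation}\label{eq:shift}
-G\beta\le-c+v/2\le-(G-\theta)\beta\le0,
\end{equation}
and $\hat\pi^+-\hat\pi^-=2e^{-c+v/2}\sinh\hat Y$. Let $N_s=\max_{[0,1]}(-\hat Y_s)\ge0$. Since $\ell\ge0$ on $(0,1)$ and $\hat Y_s$ vanishes at $0$ and $1$, (MP) and \eqref{eq:macro} give
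\[
N_s\le2\theta\int_0^s\sinh N_u\,du .
\]
Thus $N\equiv0$ by Gronwall's lemma, and $\hat\pi^-\le1$ on $(0,1)$.

Let $\hat Z=\log\hat\pi^+$. By \eqref{eq:macro}, \eqref{eq:shift} and $\theta\le G$,
\[
\cK\hat Z+e^{\hat Z}\ge\beta(\ell-2G)+\theta\,\cM[e^{\hat Z}]\ \text{ in }(0,1),\qquad\hat Z\ge-G\beta\ \text{ at }0\text{ and }1 .
\]
So \eqref{eq:scalar} holds on $(0,1)$ with
\[
f=F_1-F_2-2G=2\Big(x-\frac{\sinh x}{\sinh1}\Big)-\frac1{10}.
\]
Here $f(\frac12)=\frac9{10}-1/\cosh\frac12>0$, because $\cosh\frac12>\frac98$. Take $c_*$ as in \eqref{eq:margin} for this $f$ and the domain $(0,1)$. Proposition \ref{prop:invasion} and symmetry give, locally uniformly as $s\to\infty$,
\begin{equation}\label{eq:both}
\hat\pi_s^+\to\infty\ \text{ in }(0,1),\qquad\hat\pi_s^-\to\infty\ \text{ in }(-1,0).
\end{equation}

\medskip\noindent{\it Step 3: convergence to the averaged flow.} Fix $S$. The values of $\mathbf a$ on the cells are the first $n$ terms of an i.i.d.\ sequence in $C([0,S];\mathbb R^4)$. Their norms are integrable, since $\sup_{s\le S}|\xi_s^l|\le2\varepsilon\sup_{s\le S}|B_s^l|$. By the strong law of large numbers in a separable Banach space \cite[Corollary 7.10]{LT}, the centered partial sums of length $j$ are $o(j)$ almost surely. Hence, almost surely,
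\[
\omega_n:=\sup_{s\le S}\sup_x\Big|\int_{-1}^x(\mathbf a_s-\bar{\mathbf a}_s)\Big|\to0,\qquad\sup_n\sup_{s\le S}\|\mathbf a_s\|_{L^1}<\infty .
\]
Fix such an outcome. Constants in this step may depend on it and on $S,\lambda,\delta,\varepsilon$, but not on $n$. Integration by parts gives
\begin{equation}\label{eq:weak}
\Big|\int_{-1}^1(\mathbf a_s-\bar{\mathbf a}_s)\phi\,dx\Big|\le C\omega_n\|\phi\|_{H^1},\qquad\phi\in H^1(-1,1).
\end{equation}

The difference $w=y-\hat y\in H_0^1(-1,1)$ satisfies
\begin{multline*}
\cK w+\big[\cN_s(y,Y,\mathbf a)-\cN_s(\hat y,Y,\mathbf a)\big]\\
=\big[\cN_s(\hat y,\hat Y,\mathbf a)-\cN_s(\hat y,Y,\mathbf a)\big]-\cN_s(\hat y,\hat Y,\mathbf a-\bar{\mathbf a}).
\end{multline*}
Multiply by $w$ and integrate. The bracket on the left contributes a nonnegative term. As long as $\|Y-\hat Y\|\le1$, the bracket on the right has $L^1$ norm at most $C\|Y-\hat Y\|$. The last term is estimated by \eqref{eq:weak}, because $\hat y$ and $\hat Y$ are bounded in $C^1$. Using $\|w\|\le C\|w\|_{H^1}$, we obtain
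\[
\|y_s-\hat y_s\|\le C\big(\|Y_s-\hat Y_s\|+\omega_n\big).
\]
Since $Y-\hat Y=\cM[y-\hat y]$, Gronwall's lemma and continuity in $s$ give $\sup_{s\le S}\|Y_s-\hat Y_s\|\le C\omega_n$ for all large $n$.

Now $\pi_s^{n,\pm}=e^{\pm Y_s-c_s}a_s^\pm$. By \eqref{eq:weak}, the $L^1$ bound, and the density of $C^1$ in $C$,
\begin{equation}\label{eq:measure}
\int\pi_s^{n,\pm}\phi\,dx\to\int\hat\pi_s^\pm\phi\,dx\qquad\text{for all }\phi\in C[-1,1].
\end{equation}
Taking $S=1,2,\dots$, we see that almost surely \eqref{eq:measure} holds for every $s$.

\medskip\noindent{\it Step 4: counting switches.} Fix an outcome of the noise for which \eqref{eq:measure} holds, and fix $(i,x)$. The state $X=x+\sqrt2W$ does not depend on the policy. Given its path, $I$ is a Markov chain with time-dependent rates $\pi_s^{n,\pm}(X_t)$. Let $H_s^n(X)$ be the conditional expected number of its jumps before time $1\wedge\tau_\cO$. Then
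\begin{equation}\label{eq:costH}
V_i^{\pi_s^n,0}(x)\ge Ge^{-1}\,\E_x[H_s^n(X)].
\end{equation}

With positive probability, $X$ hits $0$ before time $1\wedge\tau_\cO$. Almost every such path changes sign infinitely often immediately afterwards. Fix such a path and an integer $N$. There are disjoint closed intervals $J_1<\dots<J_{N+1}$ of positive length in $(0,1\wedge\tau_\cO)$, with $X>0$ on the odd ones and $X<0$ on the even ones.

The conditional probability that $I\equiv1$ on an odd interval $J_q$ is at most $\exp(-\int_{J_q}\pi_s^{n,+}(X_t)\,dt)$. The same bound with $\pi_s^{n,-}$ holds for the event that $I\equiv2$ on an even interval. If none of these events occurs, $I$ jumps at least $N$ times. Thus
\[
H_s^n(X)\ge N\Big(1-\sum_{q=1}^{N+1}\exp\Big(-\int_{J_q}\pi_s^{n,\pm}(X_t)\,dt\Big)\Big),
\]
with the sign $+$ for odd $q$ and $-$ for even $q$.

Almost every Brownian path has a continuous occupation density on every bounded time interval \cite[Chapter VI]{RY}. So by \eqref{eq:measure}, each integral converges to $\int_{J_q}\hat\pi_s^\pm(X_t)\,dt$ as $n\to\infty$. By \eqref{eq:both}, this limit tends to infinity with $s$. Since $N$ is arbitrary, $\liminf_nH_s^n(X)\to\infty$ as $s\to\infty$, on a set of paths of positive probability.

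Fatou's lemma, applied in $n$ and then in $s$, and \eqref{eq:costH} prove the first assertion. The second follows from the first by Fatou's lemma in $n$ and then in $S$. \qed

\appendix
\section{A Comparison Principle with Memory}
Recall that $\cM_{s_0}[\varphi]_s=\int_{s_0}^se^{-\int_u^s\lambda_tdt}\varphi_u\,du$.

\begin{lemma}\label{lem:comparison}
Let $\Omega\subset\cO$ be open, let $\theta_s\ge0$ be continuous, and let $Z,\underline Z\in C([s_0,\infty);W^{2,p}(\cO))$. Suppose that, for every $s\ge s_0$, $\underline Z_s\le Z_s$ on $\partial\Omega$ and
\[
\cK\underline Z_s+e^{\underline Z_s}-\cM_{s_0}[\theta e^{\underline Z}]_s\le\cK Z_s+e^{Z_s}-\cM_{s_0}[\theta e^Z]_s\quad\text{in }\Omega .
\]
Then $\underline Z_s\le Z_s$ in $\Omega$ for every $s\ge s_0$.
\end{lemma}

\begin{proof}
Fix $S>s_0$. Put $w=\underline Z-Z$ and $N_s=\sup_\Omega\max\{w_s,0\}$. Both $Z$ and $\underline Z$ are bounded on $[s_0,S]\times\cO$, so $\theta_u(e^{\underline Z_u}-e^{Z_u})\le C_SN_u$ in $\Omega$. On $\Omega\cap\{w_s>0\}$ we have $e^{\underline Z_s}>e^{Z_s}$, and hence
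\[
\cK w_s\le C_S\int_{s_0}^sN_u\,du .
\]
By (MP), $rN_s\le C_S\int_{s_0}^sN_u\,du$. Gronwall's lemma gives $N\equiv0$ on $[s_0,S]$.
\end{proof}

\end{document}
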